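\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate,1]{label=\alph*)}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\U}{\mathcal U}
\newcommand{\Sc}{\mathcal S}
\newcommand{\m}{\mathfrak m}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\co}{{}_{*}\phi}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Wasserstein Barycenter Convexity of $\phi$-Unimodal Distributions\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
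\maketitle

\begin{abstract}
A distribution is $\phi$-unimodal if $\phi\circ f$ is concave for its density $f$. Zobel and Munk determined the functions $\phi$ for which $2$-Wasserstein barycenters on the real line preserve this property, and they showed that no $\phi$ works on $\R^d$, $d\ge2$. We extend their characterization to every dimension, every Wasserstein exponent $p\in[1,\infty)$ and every closed group $G\subset O(d)$ of symmetries. For $d\geq2$, the $G$-invariant $\phi$-unimodal distributions are closed under $p$-Wasserstein barycenters if and only if $p=2$, the group $G$ is transitive on the sphere, and $\phi$-unimodality is $s$-concavity of the density for some $s\ge0$. No smoothness of $\phi$ is assumed. In particular, spherically symmetric log-concave distributions have log-concave barycenters in all dimensions. Strong log-concavity is preserved as well, with the optimal constant.

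We also determine how much concavity is lost when $s<0$. Barycenters of spherically symmetric $s$-concave densities are $\frac{s}{1+(d-1)s}$-concave for $-\frac{2}{2d-1}\le s<0$, and this exponent is optimal. Below this range no finite exponent can be guaranteed. Unimodality is guaranteed exactly when $(d-1)s\ge-1$. The positive results rest on two differential identities for radial quantile functions. The restriction on $\phi$ comes from examining densities on thin spherical shells.
\end{abstract}

\section{Introduction}

When the observations in a data set are themselves distributions, they are often summarized by a Fr\'echet mean with respect to a Wasserstein metric \cite{AC,PZ}. Such a summary is easiest to interpret if it obeys the same shape constraints as the observations. We ask which concavity constraints on multivariate densities are inherited in this way.

\subsection{Wasserstein barycenter convexity}

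For $1\le p<\infty$, let $\W_p(\R^d)$ be the space of distributions with finite $p$th moment, endowed with the Wasserstein metric $W_p$. A \emph{$p$-Wasserstein barycenter} ($p$-WB) of $\m\in\W_p(\W_p(\R^d))$ is a minimizer of
\[
\nu\mapsto\E_{\kappa\sim\m}[W_p^p(\kappa,\nu)],\qquad \nu\in\W_p(\R^d).
\]
A $2$-WB of $\frac12(\delta_{\mu_1}+\delta_{\mu_2})$ is called a \emph{midpoint} of $\mu_1$ and $\mu_2$. We say that $\m$ is \emph{supported on} a set $A$ of distributions if $A$ contains a Borel set of full $\m$-measure. As in \cite{ZM}, the set $A$ is \emph{$p$-WB convex} if it contains all $p$-WBs of all $\m$ supported on $A$.

\subsection{The univariate setting}

We use the terminology of \cite{ZM}. A \emph{generator} is a continuous, strictly increasing function $\phi:\R_{>0}\to\R$, extended to $[0,\infty]$ by its limits. It defines the means
\[
M_{\phi,w}(x,y)=\phi^{-1}\big(w\phi(x)+(1-w)\phi(y)\big),\qquad w\in(0,1).
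\]
We call $M_\phi$ concave if each $M_{\phi,w}$ is concave on $\R_{>0}^2$. Two generators define the same means exactly when they differ by an increasing affine map. Up to an additive constant, the \emph{co-generator} of $\phi$ is the generator
\begin{equation}\label{eq:cogen}
\co(x)=K(\phi(1/x)),\qquad\text{where } K'=-\phi^{-1}\text{ on }\phi(\R_{>0}).
\end{equation}

\begin{definition}
An absolutely continuous distribution on $\R^d$ is \emph{$\phi$-unimodal} if it has convex support and a density $h$ for which $\phi\circ h$ is real-valued and concave in the interior of the support. It is \emph{unimodal} if it has a quasi-concave density.
\end{definition}

The generators $\phi_s(x)=\operatorname{sgn}(s)x^s$, $s\neq0$, and $\phi_0=\log$ give the \emph{$s$-concave densities}. This condition becomes stronger as $s$ grows. Our starting point is the following result.

\begin{theorem}[Zobel and Munk {\cite[Theorem 1.13 and Corollary 1.15]{ZM}}]\label{thm:ZM}
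On $\R$, the $\phi$-unimodal distributions form a $2$-WB convex set exactly when $M_{\co}$ is concave. For $\phi=\phi_s$ this means $s\ge-2$.
\end{theorem}

The same paper shows that the set of all $\phi$-unimodal distributions is never $p$-WB convex if $d\ge2$ or $p\ne2$.

\subsection{$p$-WB convexity of invariant $\phi$-unimodal distributions}

A positive result in higher dimensions therefore needs additional structure, and symmetry is the natural candidate. For a closed subgroup $G\subset O(d)$, write $\U_\phi(G)$ for the set of $G$-invariant $\phi$-unimodal distributions on $\R^d$. We call $O(d)$-invariant distributions \emph{spherical}. Our main theorem decides all cases.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $1\le p<\infty$, let $G\subset O(d)$ be a closed subgroup, and let $\phi$ be a generator. Then $\U_\phi(G)$ is $p$-WB convex if and only if $p=2$ and one of the following holds:
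\begin{enumerate}
\item $d=1$ and $M_{\co}$ is concave;
\item $d\ge2$, the group $G$ acts transitively on the unit sphere, and $M_\phi=M_{\phi_s}$ for some $s\ge0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:lc}
In every dimension, the spherical distributions with log-concave densities form a $2$-WB convex set.
\end{corollary}

For the trivial group, Theorem~\ref{thm:main} reduces to Theorem~\ref{thm:ZM} and the negative results of \cite{ZM}. We use Theorem~\ref{thm:ZM} only for the sufficiency of a). The passage from $d=1$ to $d\ge2$ has two effects on the admissible generators: only powers and the logarithm remain, and the critical exponent moves from $-2$ to $0$.

\subsection{Optimal concavity of the barycenter}

Let $\Sc_s=\U_{\phi_s}(O(d))$ be the set of spherical distributions with $s$-concave densities. The next theorem gives, for every $s\in\R$, the best concavity exponent that can be guaranteed for the barycenter.

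\begin{theorem}\label{thm:exp}
Let $d\ge1$, let $\m\in\W_2(\W_2(\R^d))$ be supported on $\Sc_s$, and let $\mu^*$ be its $2$-WB, which is unique and spherical.
\begin{enumerate}
\item If $s\ge0$, then $\mu^*\in\Sc_s$.
\item If $-\frac2{2d-1}\le s<0$, then $\mu^*\in\Sc_{s^*}$ with $s^*=\frac{s}{1+(d-1)s}$.
\item If $(d-1)s\ge-1$, then $\mu^*$ is unimodal.
\end{enumerate}
These statements are optimal, even for midpoints of compactly supported distributions:
\begin{enumerate}[resume]
\item In b), the exponent $s^*$ cannot be replaced by a larger one.
\item If $s<-\frac2{2d-1}$, then for every $s'\in\R$ two elements of $\Sc_s$ have a midpoint outside $\Sc_{s'}$.
\item If $(d-1)s<-1$, then two elements of $\Sc_s$ have a midpoint that is not unimodal.
\end{enumerate}
\end{theorem}

The threshold $-2$ in Theorem~\ref{thm:ZM} is thus the case $d=1$ of $-\frac2{2d-1}$.

Corollary~\ref{cor:lc} also has a quantitative form. Recall that a density $h$ is \emph{$\sigma^{-2}$-strongly log-concave} if $h(x)e^{|x|^2/(2\sigma^2)}$ is log-concave.

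\begin{theorem}\label{thm:strong}
Let $\kappa\sim\m\in\W_2(\W_2(\R^d))$, and let $\sigma:\W_2(\R^d)\to\R_{>0}$ be measurable with $\bar\sigma=\E[\sigma(\kappa)]<\infty$. If $\kappa$ is almost surely spherical with a $\sigma(\kappa)^{-2}$-strongly log-concave density, then the $2$-WB of $\m$ has a $\bar\sigma^{-2}$-strongly log-concave density.
\end{theorem}

The constant is attained for $\kappa=\mathcal N(0,\sigma(\kappa)^2I_d)$, where the barycenter is $\mathcal N(0,\bar\sigma^2I_d)$.

\subsection{Prior work}

The closest result is Theorem~\ref{thm:ZM}. For two univariate distributions, preservation of log-concavity is proved in \cite{MW,Mal,MR}, and the threshold $s\ge-2$ for smooth densities is due to Malamut \cite{Mal}. The case $d=1$ of Theorem~\ref{thm:exp}~c) is contained in \cite{BFRT}.

For $d\ge2$, Santambrogio and Wang \cite{SW} found uniform distributions on convex sets whose midpoint has non-convex support. Proposition~\ref{prop:group} produces non-convex supports under any non-transitive symmetry group, by a different construction. It is known that barycenters of spherical distributions are spherical and are computed from radial transport maps; see \cite[Section 2.3.2]{PZ} and \cite{CZ}. Closure under barycenters is also known for the location-scatter family generated by one fixed spherical distribution; see \cite{Ald}. In that setting all inputs have the same shape.

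The radial reduction does not turn Corollary~\ref{cor:lc} into a consequence of Theorem~\ref{thm:ZM}. If $f(|x|)$ is the density of the barycenter, the univariate theorem shows that $r^{d-1}f(r)$ is log-concave. This implies neither log-concavity nor monotonicity of $f$. The exponent $s^*$ is familiar from Borell's theory \cite{Bor} as the concavity exponent of one-dimensional marginals. In Theorem~\ref{thm:exp} it governs the $d$-dimensional density itself.

Along geodesics between arbitrary strongly log-concave distributions, Han and Zhu \cite{HZ} proved a Poincar\'e inequality, and Gozlan, Malamut and Waldspurger \cite{GMW} proved a Talagrand inequality. Both have the constants of $\mathcal N(0,\bar\sigma^2I_d)$. In the spherical case, Theorem~\ref{thm:strong} gives strong log-concavity itself, which implies these inequalities and the logarithmic Sobolev inequality.

Two ideas in our proof of necessity have precedents. Testing with quantile densities $u$ for which $\co\circ u$ is affine comes from \cite{Mal,ZM}. That scale invariance singles out powers is classical for means \cite{HLP}, and Ishige, Salani and Takatsu \cite{IST} studied the analogous question for notions of concavity. The new step is to show that barycenter convexity forces scale invariance when $d\ge2$.

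\subsection{Statistical applications}

By Corollary~\ref{cor:lc}, spherical log-concave density estimates can be pooled by averaging their radial quantile functions, and the result satisfies the same constraint. The computation is one-dimensional for every $d$. The centers of the estimates may differ; see Section~\ref{sec:disc}.

Theorem~\ref{thm:exp} covers heavy tails. Spherical Student distributions with at least $\nu>2$ degrees of freedom belong to $\Sc_{-1/(\nu+d)}$. Their barycenters therefore belong to $\Sc_{-1/(\nu+1)}$, whatever the dimension and the scale parameters.

\subsection{Structure of the paper}

Section~\ref{sec:radial} describes spherical distributions and their barycenters through radial quantiles. Theorems~\ref{thm:exp} and~\ref{thm:strong} are proved in Section~\ref{sec:power}, and Theorem~\ref{thm:main} in Section~\ref{sec:main}. The counterexamples for $p\ne2$ and for non-transitive groups are constructed in Section~\ref{sec:counter}. Section~\ref{sec:disc} discusses variants of the results. The Appendix contains an elementary lemma on profiles and the approximation argument.

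\section{Radial quantile functions}\label{sec:radial}

From now on we write $n=d-1$, and $\omega$ is the surface area of the unit sphere ($\omega=2$ if $d=1$).

\subsection{Profiles and radius functions}

A \emph{profile} is a Borel function $f:(0,\rho)\to\R_{>0}$, $0<\rho\le\infty$, with finite \emph{mass} $T=\int_0^\rho f(x)x^n\dd x$. Its \emph{radius function} $R:(0,T)\to(0,\rho)$ is the inverse of $r\mapsto\int_0^rf(x)x^n\dd x$. If $f$ is continuous, then $R$ is $C^1$ and
\begin{equation}\label{eq:ode}
R^nR'=\frac1{f(R)}.
\end{equation}
Conversely, every $C^1$ function $R$ on $(0,T)$ with $R(0+)=0$ and $R'>0$ is the radius function of the continuous profile defined by \eqref{eq:ode}.

Let $f_1,\dots,f_N$ be continuous profiles of equal mass, and let $w_j>0$ with $\sum_jw_j=1$. Their \emph{average} is the continuous profile with radius function $\sum_jw_jR_j$.

A profile $f$ defines the spherical distribution $\mu_f$ with density $f(\lambda|x|)$, where $\lambda=(\omega T)^{1/d}$ and $f$ is extended by zero. We normalize by a dilation because dilations preserve the concavity of $\phi\circ f$ for every $\phi$. We call $f$ a \emph{$\phi$-profile} if it is non-increasing and $\phi\circ f$ is concave. Such a profile is continuous. An \emph{$s$-profile} is a $\phi_s$-profile.

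\begin{lemma}\label{lem:profile}
A spherical distribution is $\phi$-unimodal if and only if it equals $\mu_f$ for a $\phi$-profile $f$. If $f$ is non-increasing, then $\mu_f$ is unimodal. For continuous $f$ the converse holds too.
\end{lemma}

The proof is in Appendix~\ref{app:profile}. Two continuous profiles of the same distribution differ by a dilation. Hence, for continuous $f$, the distribution $\mu_f$ is $\phi$-unimodal only if $f$ itself is a $\phi$-profile.

\subsection{Barycenters of spherical distributions}

For $X\sim\mu$ on $\R^d$, let $Q_\mu$ be the quantile function of $|X|$. A spherical distribution is determined by this \emph{radial quantile function}, and
\begin{equation}\label{eq:QR}
Q_{\mu_f}(t)=\lambda^{-1}R(Tt),\qquad t\in(0,1).
\end{equation}
Since $x\mapsto|x|$ is $1$-Lipschitz, the quantile formula for $W_p$ on the line gives
\begin{equation}\label{eq:iso}
W_p(\mu,\nu)\ge\|Q_\mu-Q_\nu\|_{L^p(0,1)},\quad\text{with equality if $\mu$ and $\nu$ are spherical.}
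\end{equation}
For the equality, couple the radii monotonically and use a common independent uniform direction. The next lemma is essentially known \cite{PZ,CZ}; we prove it in the generality we need.

\begin{lemma}\label{lem:bar}
Let $\kappa\sim\m\in\W_2(\W_2(\R^d))$ be supported on absolutely continuous spherical distributions. Then its unique $2$-WB is the spherical distribution $\mu^*$ with $Q_{\mu^*}=\E[Q_\kappa]$ in $L^2(0,1)$. In particular, if $f$ is the average of $f_1,\dots,f_N$, then $\mu_f$ is the $2$-WB of $\sum_jw_j\delta_{\mu_{f_j}}$.
\end{lemma}

\begin{proof}
By \eqref{eq:iso}, $Q_\kappa$ is a square-integrable random element of $L^2(0,1)$. Its mean is non-negative and non-decreasing, so $\mu^*$ is well defined. For every $\nu\in\W_2(\R^d)$,
\[
\E[W_2^2(\kappa,\nu)]\ge\E\|Q_\kappa-Q_\nu\|^2=\E[W_2^2(\kappa,\mu^*)]+\|Q_{\mu^*}-Q_\nu\|^2 .
\]
Thus $\mu^*$ is a $2$-WB. Any $2$-WB $\nu$ satisfies $Q_\nu=Q_{\mu^*}$, and $W_2(\mu,\nu)=\|Q_\mu-Q_\nu\|$ for some absolutely continuous spherical $\mu$.

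Let $(X,Y)$ be an optimal coupling of $\mu$ and $\nu$. Then $|X-Y|=\big||X|-|Y|\big|$ almost surely, so $Y=|Y|X/|X|$. Moreover, $(|X|,|Y|)$ is an optimal coupling on the line. Since $|X|$ has no atoms, $|Y|$ is a function of $|X|$. Hence $\nu$ is spherical and equals $\mu^*$. The last claim follows from \eqref{eq:QR}.
\end{proof}

For the positive results it suffices to treat finitely many smooth profiles.

\begin{lemma}\label{lem:reduce}
\begin{enumerate}
\item Suppose that every average of smooth $s$-profiles is an $s'$-profile (respectively, is non-increasing). Then the $2$-WB of every $\m$ supported on $\Sc_s$ lies in $\Sc_{s'}$ (respectively, is unimodal).
\item Suppose that every average $f$ of smooth non-increasing profiles with $-(\log f_j)''\ge\sigma_j^{-2}$ is non-increasing and satisfies $-(\log f)''\ge(\sum_jw_j\sigma_j)^{-2}$. Then Theorem~\ref{thm:strong} holds.
\end{enumerate}
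\end{lemma}

The proof is in Appendix~\ref{app:reduce}.

\section{Barycenters of spherical $s$-concave densities}\label{sec:power}

\subsection{Two differential identities}

Let $f=e^{-V}$ be a profile with radius function $R$. At a point $t$ such that $f$ is smooth near $R(t)$, set
\[
b=R\,V'(R),\qquad c=R^2\,V''(R).
\]
The derivative $(\phi_s\circ f)''$ is a positive multiple of $sV'^2-V''$. Hence an $s$-profile satisfies
\begin{equation}\label{eq:bc}
b\ge0\qquad\text{and}\qquad c\ge sb^2
\end{equation}
wherever it is smooth. Conversely, a smooth profile that satisfies \eqref{eq:bc} everywhere is an $s$-profile.

Now let $f$ be the average of $f_1,\dots,f_N$. Fix $t$ such that each $f_j$ is smooth near $R_j(t)$, so that $f$ is smooth near $R(t)$ by \eqref{eq:ode}. Write $b_j,c_j$ for the above quantities of $f_j$, and put
\[
\pi_j=\frac{w_jR_j'}{R'},\qquad Y_j=\frac{R_j'/R_j}{R'/R},\qquad X_j=b_jY_j,
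\]
all evaluated at $t$. The $\pi_j$ are probability weights. We denote the corresponding mean by $\av{\cdot}$ and the variance by $\operatorname{Var}$. Note that
\begin{equation}\label{eq:harm}
\av{1/Y}=\sum_j\frac{w_jR_j}{R}=1,\qquad\text{and hence}\qquad\delta:=\av Y-1\ge0
\end{equation}
by Jensen's inequality.

\begin{lemma}\label{lem:id}
In this setting,
\begin{align}
b&=n+\av{X-nY}=\av X-n\delta,\label{eq:b}\\
c&=\sum_j\pi_jc_jY_j^2+n\big(\av{Y^2}-1\big)+2\operatorname{Var}(X-nY).\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:ode}, $R'=e^{H(R)}$ with $H(r)=V(r)-n\log r$. Differentiation gives $R''=H'(R)R'^2$ and $R'''=(H''(R)+2H'(R)^2)R'^3$, that is,
\[
R''=(b-n)\frac{R'^2}{R},\qquad R'''=\big(c+n+2(b-n)^2\big)\frac{R'^3}{R^2}.
\]
The same formulas hold for each $R_j$. Dividing $R''=\sum_jw_jR_j''$ by $R'^2/R$ yields $b-n=\sum_j\pi_j(b_j-n)Y_j$, which is \eqref{eq:b}. Dividing $R'''=\sum_jw_jR_j'''$ by $R'^3/R^2$ yields
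\[
c+n+2(b-n)^2=\sum_j\pi_jc_jY_j^2+n\av{Y^2}+2\av{(X-nY)^2}.
\]
Together with \eqref{eq:b}, this is \eqref{eq:c}.
\end{proof}

\subsection{Monotonicity and concavity of the average}

The term $-n\delta$ in \eqref{eq:b} works against monotonicity. To control it, we use the behavior of $f_j$ on the whole interval $(0,R_j(t))$.

\begin{lemma}\label{lem:mono}
If $f_1,\dots,f_N$ are smooth $s$-profiles and $ns\ge-1$, then $b\ge0$.
\end{lemma}

\begin{proof}
For $n=0$ we have $b=\av X\ge0$. Let $n\ge1$, and put
\[
y_j=d\cdot\frac{tR_j'}{R_j}=\frac{d\cdot t}{R_j^d\,f_j(R_j)},\qquad y=d\cdot\frac{tR'}{R}.
\]
Then $Y_j=y_j/y$. Since $t=\int_0^{R_j}f_j(x)x^n\dd x$ and $f_j$ is non-increasing, we have $y_j\ge1$. Therefore $y=\sum_j(w_jR_j/R)\,y_j\ge1$.

We claim that $(n-b_j)y_j\le n$. This is clear if $b_j\ge n$, so assume $0\le b_j<n$. The function $g=f_j^{-1/n}$ is convex because $s\ge-1/n$. Its tangent at $R_j$ and Bernoulli's inequality give, for $0<x<1$,
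\[
g(xR_j)\ge g(R_j)\Big(1-(1-x)\frac{b_j}n\Big)\ge g(R_j)\,x^{b_j/n}.
\]
Thus $f_j(xR_j)\le f_j(R_j)x^{-b_j}$, and integration gives $t\le f_j(R_j)R_j^d/(d-b_j)$. Hence
\[
y_j\le\frac d{d-b_j}\le\frac n{n-b_j},
\]
which proves the claim. Now \eqref{eq:b} shows that
\[
b=n-\frac1y\sum_j\pi_j(n-b_j)y_j\ge n-\frac ny\ge0.\qedhere
\]
\end{proof}

The threshold $-\frac2{2d-1}=-\frac2{2n+1}$ comes from the quadratic form
\begin{equation}\label{eq:B}
B_s(x,y):=sx^2+ny^2+2(x-ny)^2=\Big(s+\frac2{2n+1}\Big)x^2+n(2n+1)\Big(y-\frac{2x}{2n+1}\Big)^2 .
\end{equation}

\begin{lemma}\label{lem:conc}
If $f_1,\dots,f_N$ are smooth $s$-profiles and $s\ge-\frac2{2n+1}$, then
\[
c\ge sb^2+2n\delta(1+sb)+n(1+ns)\delta^2 .
\]
\end{lemma}

\begin{proof}
Insert $c_j\ge sb_j^2$ into \eqref{eq:c}, and split $\av{X^2}$ and $\av{Y^2}$ into squared mean and variance. This gives
\[
c\ge s\av X^2+n\big(\av Y^2-1\big)+\big\langle B_s(X-\av X,\,Y-\av Y)\big\rangle .
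\]
The last term is non-negative by \eqref{eq:B}. Substituting $\av X=b+n\delta$ and $\av Y=1+\delta$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp} a)--c)]
By Lemma~\ref{lem:reduce}, it suffices to consider an average of smooth $s$-profiles. In all three cases $ns\ge-1$, so $b\ge0$ everywhere by Lemma~\ref{lem:mono}. This proves c).

If $s\ge0$, then Lemma~\ref{lem:conc} and $b,\delta\ge0$ give $c\ge sb^2$. This proves a).

If $-\frac2{2n+1}\le s<0$, then $1+ns>0$. Completing the square in Lemma~\ref{lem:conc} gives
\[
c\ge\frac s{1+ns}\,b^2+2n\delta+n(1+ns)\Big(\delta+\frac{sb}{1+ns}\Big)^2\ge s^*b^2 .
\]
This proves b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
We verify the hypothesis of Lemma~\ref{lem:reduce}~b). The average is non-increasing by Lemma~\ref{lem:mono} with $s=0$. Since $\av{Y^2}\ge1$, identity \eqref{eq:c} gives $c\ge\sum_j\pi_jc_jY_j^2$. With $a_j=R_j'/R'$, this reads
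\[
V''(R)\ge\sum_jw_ja_j^3\,V_j''(R_j)\ge\sum_jw_j\frac{a_j^3}{\sigma_j^2}.
\]
By H\"older's inequality,
\[
1=\Big(\sum_jw_ja_j\Big)^3\le\Big(\sum_jw_j\frac{a_j^3}{\sigma_j^2}\Big)\Big(\sum_jw_j\sigma_j\Big)^2 .
\]
Hence $V''\ge(\sum_jw_j\sigma_j)^{-2}$.
\end{proof}

\subsection{Optimality of the exponents}

For $s<0$ and large slopes $b_j$, relation \eqref{eq:harm} is the only constraint on $\pi$ and $Y$.

\begin{lemma}\label{lem:jets}
Let $s<0$ and $b_0>-1/s$. Let $\pi_1,\pi_2,Y_1,Y_2>0$ satisfy $\pi_1+\pi_2=1$ and $\pi_1/Y_1+\pi_2/Y_2=1$. Then there are two $s$-profiles of equal mass on bounded intervals which, for $w_1=w_2=\frac12$, realize these values at some point $t$, with $b_j=b_0$ and $c_j=sb_0^2$. At this point their average satisfies
\begin{equation}\label{eq:jets}
b=n+(b_0-n)\av Y,\qquad c=B_s(b_0,1)\av{Y^2}-n-2(b_0-n)^2\av Y^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $r_j=2\pi_j/Y_j$ and $\ell_j(r)=1+|s|b_0(r/r_j-1)$. For $\eta_j\in(0,1)$, define
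\[
f_j(r)=\frac{\max(\eta_j,\ell_j(r))^{1/s}}{2\pi_jr_j^n}.
\]
This function is non-increasing, and $f_j^s$ is convex. Since $|s|b_0>1$, the function $\ell_j$ is negative near $0$. Hence $\int_0^{r_j}f_j(x)x^n\dd x$, which is continuous in $\eta_j$, tends to infinity as $\eta_j\to0$. We can therefore choose $\eta_1,\eta_2$ so that both integrals have the same value $t$. We then cut off each $f_j$ slightly beyond $r_j$ so that the total masses agree.

At $t$ we have $R_j=r_j$ and $R_j'=2\pi_j$, and thus $R=R'=1$. This gives the prescribed $\pi_j$ and $Y_j$. Near $r_j$, the function $V_j$ equals $|s|^{-1}\log\ell_j$ up to a constant, so $b_j=b_0$ and $c_j=sb_0^2$. Lemma~\ref{lem:id} now yields \eqref{eq:jets}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp} d)--f)]
We apply Lemma~\ref{lem:jets} with the following two admissible choices and let $\eps\searrow0$.
\[
\begin{array}{lcccl}
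\toprule
&\pi_1&Y_1&Y_2&\text{limiting behavior}\\
\midrule
\text{(I)}&1-\eps&1/\eps&\eps/(1-\eps+\eps^2)&\eps\av Y\to1,\quad\eps^2\av{Y^2}\to1\\
\text{(II)}&\eps&1/\eps&1/(1+\eps)&\av Y\to2,\quad\av{Y^2}\to\infty\\
\bottomrule
\end{array}
\]
By Lemmas~\ref{lem:profile} and~\ref{lem:bar}, it suffices to violate the relevant inequality in \eqref{eq:bc} for the average.

For d), note that $b_0>-1/s>n$. With choice (I), formula \eqref{eq:jets} gives
\[
\frac c{b^2}\longrightarrow\frac{sb_0^2+n}{(b_0-n)^2}.
\]
As $b_0\searrow-1/s$, this limit tends to $(1/s+n)^{-1}=s^*$. Thus $c<s'b^2$ occurs for every $s'>s^*$.

For e), take $b_0=n+\frac12$. Then $b_0>-1/s$, and $B_s(b_0,1)<0$ by \eqref{eq:B}. With choice (II), $b$ stays bounded while $c\to-\infty$.

For f), take $b_0\in(-1/s,n)$. With choice (I), $b\to-\infty$, so the average fails to be non-increasing for small $\eps$.
\end{proof}

\section{Main theorem}\label{sec:main}

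In this section $\phi$ is an arbitrary generator and $\psi=\co$. The identities of Section~\ref{sec:power} are not available, because $\phi$ need not be differentiable. We instead place univariate test densities on thin shells. A shell of radius $r$ weights the density by $r^n$, so shells of different radii reveal how $M_\psi$ behaves under scaling.

\subsection{Densities on thin shells}

We need a simple local case of the correspondence in \cite[Theorem 1.11]{ZM}.

\begin{lemma}\label{lem:dual}
Let $u:[0,1]\to\R_{>0}$ be continuous, let $Z'=Cu$ for a constant $C>0$, and define $k$ on $[Z(0),Z(1)]$ by $k\circ Z=1/u$. If $\phi\circ k$ is concave, then $\psi\circ u$ is convex. If $\psi\circ u$ is affine with positive slope, then $\phi\circ k$ is affine with negative slope.
\end{lemma}

\begin{proof}
By \eqref{eq:cogen}, $\psi\circ u=K\circ(\phi\circ k)\circ Z$. The maps $K$ and $Z$ are $C^1$ diffeomorphisms onto their images, and $K'(\phi(k(Z)))\,Z'=-C$. Hence the right derivatives satisfy
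\[
(\psi\circ u)'_+=-C\,(\phi\circ k)'_+\circ Z
\]
whenever one side exists. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:shell}
For $j=1,\dots,N$, let $r_j>0$ and $z_j\in\R$, and let $u_j:[0,1]\to\R_{>0}$ be such that $\psi\circ u_j$ is affine with positive slope. Put
\[
Z_j(\tau)=z_j+r_j^{-n}\int_0^\tau u_j(x)\dd x .
\]
Then there are $T>0$ and, for all small $\eps>0$, $\phi$-profiles $f_j^\eps$ of mass $T+\eps$ on bounded intervals whose radius functions satisfy
\[
R_j^\eps(T+\eps\tau)=r_j+\eps Z_j^\eps(\tau),\qquad 0\le\tau<1,
\]
where $Z_j^\eps\to Z_j$ in $C^1[0,1]$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Define $k_j$ by $k_j\circ Z_j=1/u_j$. By Lemma~\ref{lem:dual}, $\phi\circ k_j$ is affine with some slope $-\gamma_j<0$. Since $\phi(\R_{>0})$ is open, $k_j$ extends with this property to an interval $I_j=[z_j,Z_j(1)+\eta]$, $\eta>0$. Fix $T>\max_jk_j(z_j)r_j^d/d$.

For $C\ge k_j(z_j)$, consider the continuous function $f_j^\eps$ determined by three conditions:
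\begin{itemize}
\item $f_j^\eps=C$ on $(0,r_j/2]$;
\item $\phi\circ f_j^\eps$ is affine on $[r_j/2,\,r_j+\eps z_j]$;
\item $f_j^\eps(r_j+\eps z)=k_j(z)$ for $z\in I_j$.
\end{itemize}
Its mass on $(0,r_j+\eps z_j)$ is continuous in $C$ and at least $C(r_j/2)^d/d$. For small $\eps$, this mass is less than $T$ at $C=k_j(z_j)$. It therefore equals $T$ for some $C\le Td\,(2/r_j)^d$, and we fix this value. The three slopes of $\phi\circ f_j^\eps$ are then $0$, a non-positive number bounded uniformly in $\eps$, and $-\gamma_j/\eps$. Hence $f_j^\eps$ is a $\phi$-profile for small $\eps$.

The mass between $r_j+\eps z_j$ and $r_j+\eps z$ is $\eps F_j^\eps(z)$, where
\[
F_j^\eps(z)=\int_{z_j}^zk_j(x)(r_j+\eps x)^n\dd x .
\]
As $\eps\to0$, these functions converge in $C^1(I_j)$ to $F_j^0$. The limit has positive derivative and satisfies $F_j^0(Z_j(\tau))=\tau$. Thus $Z_j^\eps=(F_j^\eps)^{-1}$ is defined on $[0,1]$ for small $\eps$ and converges to $Z_j$ in $C^1[0,1]$. It remains to cut off $f_j^\eps$ at $r_j+\eps Z_j^\eps(1)$.
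\end{proof}

\subsection{Concavity and homogeneity of the mean}

\begin{proposition}\label{prop:rigid}
Suppose that any two compactly supported spherical $\phi$-unimodal distributions have a $\phi$-unimodal midpoint. Then $M_\psi$ is concave. If $d\ge2$, then moreover $M_\phi=M_{\phi_s}$ for some $s\ge0$.
\end{proposition}

\begin{proof}
Write $M_w=M_{\psi,w}$.

\emph{Step 1: an inequality for $M_w$.} Let $r_1,r_2>0$, and put $r=\frac12(r_1+r_2)$ and $\beta_j=\frac12(r/r_j)^n$. Let $\theta_j=(x_j,y_j)$ with $0<x_j<y_j$. Apply Lemma~\ref{lem:shell} with $z_j=0$ and
\[
u_j(\tau)=\psi^{-1}\big((1-\tau)\psi(x_j)+\tau\psi(y_j)\big).
\]
By the hypothesis and Lemmas~\ref{lem:profile} and~\ref{lem:bar}, the equal-weight average $f^\eps$ of $f_1^\eps$ and $f_2^\eps$ is a $\phi$-profile. Put $Z^\eps=\frac12(Z_1^\eps+Z_2^\eps)$ and $Z=\frac12(Z_1+Z_2)$. By \eqref{eq:ode},
\[
\frac1{f^\eps(r+\eps Z^\eps)}=(r+\eps Z^\eps)^n(Z^\eps)'\longrightarrow u:=r^nZ'=\beta_1u_1+\beta_2u_2
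\]
uniformly on $(0,1)$. Thus $z\mapsto f^\eps(r+\eps z)$ converges pointwise on $(Z(0),Z(1))$ to the function $k$ with $k\circ Z=1/u$. It follows that $\phi\circ k$ is concave, so $\psi\circ u$ is convex by Lemma~\ref{lem:dual}. In particular $u(1-w)\le M_w(u(0),u(1))$, that is,
\begin{equation}\label{eq:key}
\beta_1M_w(\theta_1)+\beta_2M_w(\theta_2)\le M_w(\beta_1\theta_1+\beta_2\theta_2),\qquad w\in(0,1).
\end{equation}
By continuity and the relation $M_w(x,y)=M_{1-w}(y,x)$, this holds whenever $\theta_1,\theta_2$ both lie in the cone $\{0<x\le y\}$ or both lie in the cone $\{0<y\le x\}$.

\emph{Step 2: concavity.} For $r_1=r_2$, inequality \eqref{eq:key} and continuity show that $M_w$ is concave on each of the two cones. Fix $x,y>0$ and put $m=M_w(x,y)$. For $z>0$ and $h\in(0,1)$, the point $(z+hx,z+hy)$ is a convex combination of $(x,y)$, with weight $h$, and a point of the diagonal. Hence $M_w(z+hx,z+hy)\ge z+hm$. Apply $\psi$ and integrate over $z\in[1,2]$. With $\Psi(v)=\int_1^2\psi(z+v)\dd z$, we obtain
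\[
w\Psi(hx)+(1-w)\Psi(hy)\ge\Psi(hm).
\]
The function $\Psi$ is $C^1$ with $\Psi'(0)=\psi(2)-\psi(1)>0$. Comparing derivatives at $h=0$ gives $m\le wx+(1-w)y$.

The function $M_w(x,y)-wx-(1-w)y$ is thus non-positive and vanishes on the diagonal. On a segment that crosses the diagonal, it is concave on both sides of the crossing and maximal at the crossing. It is therefore concave on the whole segment. This proves that $M_\psi$ is concave.

\emph{Step 3: homogeneity.} Let $d\ge2$. As $r_1,r_2$ vary, $\beta=\beta_1+\beta_2$ takes every value in $[1,\infty)$. Choosing $\theta_1=\theta_2=\theta$ in \eqref{eq:key} gives $M_w(\beta\theta)\ge\beta M_w(\theta)$ for all $\beta\ge1$. The reverse inequality holds because $\beta\mapsto M_w(\beta\theta)$ is positive and concave on $\R_{>0}$. Hence every $M_w$ is positively homogeneous.

By iteration, the same holds for the weighted $\psi$-means of any number of variables. According to \cite[Theorem 84]{HLP}, a generator all of whose weighted means are homogeneous generates power means. So $\psi'(x)=Cx^{q-1}$ for some $C>0$ and $q\in\R$. By \eqref{eq:cogen}, $\phi(1/x)=K^{-1}(\psi(x))$ is $C^1$ with derivative $-Cx^q$. Thus $\phi'(v)=Cv^{-q-2}$, and $M_\phi=M_{\phi_s}$ for $s=-1-q$.

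Finally, $s<0$ is excluded by Theorem~\ref{thm:exp} d) and e), because $s^*<s$ when $d\ge2$ and $-\frac2{2d-1}\le s<0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
``$\Leftarrow$'': In case a), $G$ is trivial or equals $\{\pm1\}$. The barycenter is $\phi$-unimodal by Theorem~\ref{thm:ZM}, and symmetry is preserved by Lemma~\ref{lem:bar}.

In case b), let $\mu\in\U_\phi(G)$. Its support and its continuous density in the interior of the support are $G$-invariant. By transitivity, $\mu$ is spherical. Hence $\U_\phi(G)=\Sc_s$, and Theorem~\ref{thm:exp}~a) applies.

``$\Rightarrow$'': The set $\U_\phi(G)$ contains all spherical $\phi$-unimodal distributions. Proposition~\ref{prop:p} below therefore shows that $p=2$. Proposition~\ref{prop:rigid} then gives the stated condition on $\phi$, both for $d=1$ and for $d\ge2$. In the latter case, Proposition~\ref{prop:group} below shows that $G$ is transitive.
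\end{proof}

\section{Counterexamples for other exponents and smaller groups}\label{sec:counter}

\subsection{Spherical $\phi$-unimodal distributions are not $p$-WB convex for $p\ne2$}

The univariate counterexample in \cite[Example 5.1]{ZM} uses three uniform distributions with different centers. We also use three affine quantile functions, and make the example spherical by placing them on a thin shell.

\begin{proposition}\label{prop:p}
Let $d\ge1$ and $p\in[1,\infty)\setminus\{2\}$, and let $\phi$ be a generator. Then there are three compactly supported spherical $\phi$-unimodal distributions with an equal-weight $p$-WB that is not $\phi$-unimodal.
\end{proposition}

\begin{proof}
For $z\in\R^3$, let $\Lambda(z)$ be the unique minimizer of $x\mapsto\sum_j|x-z_j|^p$. The function $\Lambda$ is continuous, symmetric and non-decreasing in each variable, and it commutes with affine maps of $\R$. Let $\mu_1,\mu_2,\mu_3$ be spherical with compact support. By \eqref{eq:iso}, the spherical distribution with radial quantile function $\Lambda(Q_{\mu_1},Q_{\mu_2},Q_{\mu_3})$ is an equal-weight $p$-WB.

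Suppose that this barycenter is $\phi$-unimodal whenever the $\mu_j$ are. By Lemma~\ref{lem:profile} and \eqref{eq:ode}, the $d$th power of its radial quantile function is then convex. For the profiles of Lemma~\ref{lem:shell} with $r_1=r_2=r_3=1$, it follows that
\[
\frac{\big(1+\eps\Lambda(Z_1^\eps,Z_2^\eps,Z_3^\eps)\big)^d-1}{\eps d}
\]
is convex on $[0,1]$. Hence so is its limit $\Lambda(Z_1,Z_2,Z_3)$.

The functions $u_j$ can be chosen uniformly close to any positive constants $a_j$. Therefore $\tau\mapsto\Lambda(z+\tau a)$ is convex on $[0,1]$ for all $z\in\R^3$ and $a\in\R_{>0}^3$. Adding a multiple of $(1,1,1)$ to $a$ changes this function by a linear one. So the restriction on $a$ can be dropped, and $\Lambda$ is convex on $\R^3$.

Since $\Lambda$ is also odd, it is linear, and symmetry gives $\Lambda(1,0,0)=\frac13$. However, $\Lambda(1,0,0)$ equals $0$ for $p=1$ and $(1+2^{1/(p-1)})^{-1}$ for $p>1$. This contradicts $p\ne2$.
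\end{proof}

\subsection{Non-transitive groups do not preserve convexity of the support}

The construction uses the familiar fact that a radial sum of convex bodies need not be convex. We choose two invariant bodies that are related by a radial map, so that the optimal transport between them is explicit.

\begin{proposition}\label{prop:group}
Let $d\ge2$ and $s\ge0$, and let $G\subset O(d)$ be a closed subgroup that is not transitive on the unit sphere. Then two compactly supported elements of $\U_{\phi_s}(G)$ have a midpoint with non-convex support.
\end{proposition}

\begin{proof}
In planar polar coordinates $(r,\vartheta)$, the Hessian of the function $r\,y(\vartheta)$ has eigenvalues $0$ and $(y''+y)/r$. We use this to test convexity.

\emph{Step 1: two convex bodies.} Choose unit vectors $e,e'$ such that $e'\notin Ge$ and $e$ is a point of the compact orbit $Ge$ closest to $e'$. Let $\xi(\vartheta)$, $0\le\vartheta\le\vartheta_1$, be a shortest great-circle arc from $e$ to $e'$, parametrized by length. By the triangle inequality on the sphere,
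\begin{equation}\label{eq:arc}
\max_{g\in G}\,\xi(\vartheta)\cdot ge=\cos\vartheta .
\end{equation}
Fix $0<\alpha<\min(\vartheta_1,\pi/4)$, and let $P$ be the polynomial with
\[
P(\cos\vartheta)=\tfrac12+\cos^22\alpha+\tfrac23\cos2\alpha\cos2\vartheta-\tfrac1{30}\cos4\vartheta .
\]
Put $F_0(v)=v$, $F_1(v)=v+\eps P(v)$ and $y_j(\vartheta)=F_j(\cos\vartheta)$. Direct computation gives
\begin{equation}\label{eq:curv}
y_0''+y_0=0,\qquad y_1''+y_1=\eps(\cos2\vartheta-\cos2\alpha)^2 .
\end{equation}
We take $\eps>0$ so small that $F_1$ is increasing on $[-1,1]$ and $F_1(\frac23)>\frac12$.

By \eqref{eq:curv}, the function $r\,y_j(\vartheta)$ is convex on the plane. It is even in the second Cartesian coordinate, and hence non-decreasing in its absolute value. Consequently $x\mapsto|x|F_j(x\cdot v/|x|)$ is convex on $\R^d$ for every unit vector $v$. For unit vectors $\xi$, set $L(\xi)=\max(\frac23,\max_{g\in G}\xi\cdot ge)$, and define
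\[
N_j(x)=|x|\,F_j\big(L(x/|x|)\big),\qquad N_j(0)=0,\qquad A_j=\{N_j\le1\}.
\]
Since $F_j$ is increasing, $N_j$ is a supremum of convex functions. Thus $A_0$ and $A_1$ are $G$-invariant convex bodies. Both lie in $B_2$, where $B_r$ is the centered closed ball of radius $r$.

\emph{Step 2: the distributions.} Let $\chi$ be a smooth function that vanishes near $0$ and equals $1$ on $[1,\infty)$. On $B_3$, define
\[
S(x)=\zeta(|x|)\frac x{|x|},\qquad\zeta(r)=\frac r{1+\eps\chi(r)\,rP(1/r)}.
\]
The map $S$ is the identity near the origin and tends to the identity in $C^3(B_3)$ as $\eps\to0$. For small $\eps$ we have $\zeta'>0$, so $S$ is the gradient of a convex function. Since $\zeta(r)=1/F_1(1/r)$ for $r\ge1$, it maps $A_0$ onto $A_1$.

Let $h_0(x)=(16-|x|^2)^{1/(s+1)}$ and $h_1=(h_0/\det DS)\circ S^{-1}$. Then $h_1\to h_0$ in $C^2(B_2)$. We fix $\eps$ so small that $h_1^{s+1}$ is concave on $B_2$. The distributions $\mu_j$ with densities proportional to $h_j\mathbf 1_{A_j}$ then belong to $\U_{\phi_{s+1}}(G)\subset\U_{\phi_s}(G)$.

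The map $S$ pushes $\mu_0$ to $\mu_1$, and it is optimal as the gradient of a convex function. Hence the image of $\mu_0$ under $\frac12(\mathrm{id}+S)$ is a midpoint \cite{AC}. Its support is the star-shaped body with radial function $\frac12(1/N_0+1/N_1)$.

\emph{Step 3: non-convexity.} For $\vartheta$ near $\alpha$ we have $\cos\vartheta>\frac23$. By \eqref{eq:arc}, the radial function in the direction $\xi(\vartheta)$ is then $\varrho=\frac12(\varrho_0+\varrho_1)$, where $\varrho_j=1/y_j$. Every positive $C^2$ function $\varrho$ satisfies
\begin{equation}\label{eq:polar}
\Big(\frac1\varrho\Big)''+\frac1\varrho=\frac1{\varrho^2}\Big(\varrho+\frac{2\varrho'^2}\varrho-\varrho''\Big).
\end{equation}
So \eqref{eq:curv} gives $\varrho_j''=\varrho_j+2\varrho_j'^2/\varrho_j$ at $\alpha$. Moreover,
\[
(y_1'y_0-y_1y_0')(\alpha)=\int_0^\alpha(y_1''+y_1)\,y_0\dd\vartheta>0,
\]
which shows that $\varrho_0'/\varrho_0\ne\varrho_1'/\varrho_1$ at $\alpha$. The Cauchy--Schwarz inequality is therefore strict at this point, and
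\[
\varrho''=\varrho+\frac{\varrho_0'^2}{\varrho_0}+\frac{\varrho_1'^2}{\varrho_1}>\varrho+\frac{(\varrho_0'+\varrho_1')^2}{\varrho_0+\varrho_1}=\varrho+\frac{2\varrho'^2}\varrho .
\]
By \eqref{eq:polar}, the gauge of the support is not convex on the plane of the arc. Hence the support is not convex.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Midpoints and general barycenters}

Displacement convexity does not imply $2$-WB convexity in general \cite{ZM}. For the sets $\U_\phi(G)$, both properties are equivalent to closure under midpoints, because all our counterexamples for $p=2$ are midpoints.

The loss from $s$ to $s^*$ in Theorem~\ref{thm:exp} does not accumulate under repeated averaging. By Lemma~\ref{lem:bar}, a barycenter of finitely many barycenters of elements of $\Sc_s$ is itself a barycenter of elements of $\Sc_s$.

\subsection{Translations and atoms}

The squared distance $W_2^2$ is the squared distance of the means plus $W_2^2$ of the centered distributions. Translating the inputs therefore only translates the $2$-WB. Thus Corollary~\ref{cor:lc} and Theorems~\ref{thm:exp} and~\ref{thm:strong} extend to distributions that are spherical about varying centers.

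For $d=1$, Zobel and Munk also treat a larger class of $\phi$-unimodal distributions, which may have an atom at the mode. Criterion a) of Theorem~\ref{thm:main} for $p=2$ holds for that class as well. Sufficiency is \cite[Theorem 1.13]{ZM} together with the preservation of symmetry, and our counterexamples involve only absolutely continuous distributions.

Families that are not defined by a symmetry group, such as elliptical distributions with varying profiles, are not covered by Theorem~\ref{thm:main}.

\appendix
\section{Further proofs}

\subsection{Proof of Lemma~\ref{lem:profile}}\label{app:profile}

\begin{proof}
Let $\mu$ be spherical and $\phi$-unimodal. The interior of its support is a centered open ball of radius $\rho\le\infty$. The density $h$ for which $\phi\circ h$ is concave is continuous on this ball as a map into $[0,\infty]$. It is therefore of the form $h(x)=f(|x|)$. An even concave function is non-increasing on the positive half-line, so $f$ is non-increasing and $\phi\circ f$ is concave. On $(0,\rho)$, the function $f$ is positive by the definition of the support and finite by integrability. Thus $f$ is a $\phi$-profile and $\mu=\mu_f$.

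Conversely, if $f$ is a $\phi$-profile, then $\phi\circ f$ has a finite limit at $0$, and its composition with the convex function $\lambda|x|$ is concave.

If $f$ is non-increasing, the superlevel sets of the density are balls, so $\mu_f$ is unimodal. Finally, let $f$ be continuous and assume, after a dilation, that $\lambda=1$. Suppose that $f(r_1)<v<f(r_2)$ for some $r_1<r_2$, and that $\mu_f$ has a quasi-concave density $h$. The convex set $\{h>v\}$ contains almost every point near the sphere of radius $r_2$, and hence the ball of that radius. But $h<v$ almost everywhere near the sphere of radius $r_1$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

\begin{proof}
We take all profiles with mass $1/\omega$, so that $\lambda=1$, and extend them by zero.

\emph{Step 1: weak limits.} Let $f_k$ be non-increasing profiles such that $\mu_{f_k}\to\nu$ weakly and $\nu(\{0\})=0$. We have $f_k(r)\le d/(\omega r^d)$. By Helly's theorem, a subsequence converges pointwise on $\R_{>0}$ to a non-increasing function $f$. Dominated convergence against test functions in $C_c(\R^d\setminus\{0\})$ shows that $\nu$ has density $f(|x|)$. In particular, $\nu$ is unimodal. If the $f_k$ are $s'$-profiles, then $\phi_{s'}\circ f$ is concave on $\{f>0\}$ as a pointwise limit of concave functions, so $\nu\in\Sc_{s'}$.

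\emph{Step 2: smoothing.} Let $f$ be an $s$-profile on $(0,\rho)$. Extend $\gamma=\phi_s\circ f$ to an even concave function on $(-\rho,\rho)$. Choose $\rho_k\nearrow\rho$ and $\eps_k\searrow0$ with $\rho_k+\eps_k<\rho$. On $(-\rho_k,\rho_k)$, let $\gamma_k$ be the convolution of $\gamma$ with a smooth even probability density supported in $[-\eps_k,\eps_k]$.

The function $\gamma_k$ is smooth, even and concave, and it takes values in $\phi_s(\R_{>0})$. Moreover, $\gamma_k\le\gamma$ by Jensen's inequality, and $\gamma_k\to\gamma$ pointwise. Hence $\phi_s^{-1}\circ\gamma_k\to f$ in $L^1(r^n\dd r)$ by dominated convergence. Multiplication by a constant preserves $s$-concavity. After normalizing, we obtain smooth $s$-profiles $f_k$ with $\mu_{f_k}\to\mu_f$ weakly.

\emph{Step 3: finitely many inputs.} Let $\mu_1,\dots,\mu_N\in\Sc_s\cap\W_2(\R^d)$, and approximate each of them as in Step 2. The radial quantile functions converge almost everywhere, and so do their convex combinations. The corresponding spherical distributions therefore converge weakly to the $2$-WB of $\sum_jw_j\delta_{\mu_j}$. This limit has a positive radial quantile function, and thus no atom at the origin. By the hypothesis and Step 1, it has an $s'$-profile (respectively, a non-increasing profile).

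\emph{Step 4: general $\m$.} Let $\kappa_1,\kappa_2,\dots$ be independent with law $\m$. By the strong law of large numbers in $L^2(0,1)$,
\[
\frac1N\sum_{j=1}^NQ_{\kappa_j}\longrightarrow\E[Q_\kappa]\qquad\text{almost surely.}
\]
Fix an outcome for which this holds and all $\kappa_j$ lie in $\Sc_s$. By Lemma~\ref{lem:bar} and \eqref{eq:iso}, the empirical barycenters converge to $\mu^*$ in $W_2$. For every $t\in(0,1)$ we have $\int_0^tQ_{\mu^*}=\E\int_0^tQ_\kappa>0$, so $\mu^*(\{0\})=0$. Steps 1 and 3 now prove a).

For b), note that $f(|x|)$ is $\sigma^{-2}$-strongly log-concave exactly when $f$ is non-increasing and $\log f(r)+r^2/(2\sigma^2)$ is concave on $(0,\rho)$. Indeed, under these two conditions the latter function has non-positive right derivative at $0$, so it is also non-increasing. The smoothing in Step 2 preserves the two conditions, because convolution with an even kernel changes $r^2$ by a constant. They also pass to the pointwise limits in Step 1 whenever the parameters $\sigma$ converge in $\R_{>0}$. In Step 4, we choose the outcome so that in addition $\frac1N\sum_{j=1}^N\sigma(\kappa_j)\to\bar\sigma$. The same argument then proves b).
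\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43 (2011), 904--924.

\bibitem{Ald} P. Aldrigo. On the closure under barycenters of location-scatter families with a normalized generator. arXiv:2610.32446, 2026.

\bibitem{BFRT} J. Backhoff, J. Fontbona, G. Rios and F. Tobar. Stochastic gradient descent for barycenters in Wasserstein space. \emph{J. Appl. Probab.} 62 (2025).

\bibitem{Bor} C. Borell. Convex set functions in $d$-space. \emph{Period. Math. Hungar.} 6 (1975), 111--136.

\bibitem{CZ} K. Chen and Y. Zhang. Optimal transport and Wasserstein barycenter for radially contoured distributions. arXiv:2404.08383, 2024.

\bibitem{GMW} N. Gozlan, H. Malamut and I. Waldspurger. Functional inequalities along Wasserstein geodesics. arXiv:2609.39252, 2026.

\bibitem{HZ} B.-X. Han and Z.-N. Zhu. Sharp Poincar\'e interpolation along Wasserstein geodesics. arXiv:2607.10769, 2026.

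\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya. \emph{Inequalities}. 2nd ed., Cambridge University Press, 1952.

\bibitem{IST} K. Ishige, P. Salani and A. Takatsu. New characterizations of log-concavity. arXiv:2004.13381, 2020.

\bibitem{MR} J. M. Machado and J. P. G. Ramos. A height transportation approach to the quantitative Pr\'ekopa--Leindler inequality. arXiv:2611.03295, 2026.

\bibitem{Mal} H. Malamut. Thesis on entropic optimal transport, 2025, Proposition 10.8. Cited after \cite{ZM}.

\bibitem{MW} T. Matsuda and T.-K. L. Wong. Shape-constrained density estimation with Wasserstein projection. arXiv:2603.08939, 2026.

\bibitem{PZ} V. M. Panaretos and Y. Zemel. \emph{An Invitation to Statistics in Wasserstein Space}. Springer, 2020.

\bibitem{SW} F. Santambrogio and X.-J. Wang. Convexity of the support of the displacement interpolation: counterexamples. \emph{Appl. Math. Lett.} 58 (2016), 152--158.

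\bibitem{ZM} M. Zobel and A. Munk. Structure preservation of $2$-Wasserstein barycenters on the real line with applications to log-concave distributions. arXiv:2611.30633, 2026.

\end{thebibliography}
\end{document}
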